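# NECESSARY AND SUFFICIENT CONDITIONS FOR CONVERGENCE OF NOISY SIMULATED ANNEALING WITHOUT COOLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the method of Alrefaei and Andradóttir for minimizing an expected value over a finite set. In this method, sample averages drive a Metropolis chain, and the most visited state estimates the solution. Their convergence theorem requires a constant temperature and sample sizes that tend to infinity. We allow any nondecreasing temperatures and any sample sizes. We find necessary and sufficient conditions on these two sequences for almost sure convergence on every problem with independent observations, finite means, and reversible proposals. In particular, if the temperature rises slowly to infinity, then one observation of each of the two compared points suffices in every iteration. We also bound the error probability. For problems with a unique minimizer and at least three feasible points, we find the exact error exponent under slow heating and the critical rate of heating. Neither depends on the noise or on the sample sizes.

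## 1 INTRODUCTION

Suppose that one must choose the best of finitely many designs of a system whose performance can only be simulated. The task is to solve

$$\min_{x\in\mathcal S} f(x),\qquad f(x)=E[h(x,Y_x)], \tag{1}$$

where $\mathcal S$ is finite, $h$ is a deterministic function, and independent copies of each random variable $Y_x$ can be generated. We write $\mathcal S^*$ for the set of global minimizers.

Simulated annealing can be applied to (1) by putting sample averages in place of function values. For decreasing temperatures, Gelfand and Mitter (1989), Gutjahr and Pflug (1996), and Bouttier and Gavra (2019) prove convergence when the estimates become more accurate at suitable rates. Hannig, Chong, and Kulkarni (2006) study the visit frequencies of annealing chains under cooling.

Alrefaei and Andradóttir (1995) hold the temperature fixed and report the most visited state, an estimator due to Andradóttir (1995, 1996). They obtain almost sure convergence when the proposals are symmetric and the number of observations per iteration tends to infinity. Alrefaei and Andradóttir (1999) extend this result by dividing the visit counts by a normalizer, and they also treat steady-state simulation. These two papers are the closest to ours.

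Growing sample sizes have been avoided by changing the method. One approach keeps the average of all past observations at each point and uses it to estimate the solution or to guide the search; see Alrefaei and Andradóttir (1999), Andradóttir (1999), Prudius and Andradóttir (2005), and Shah (2020). Another is the version by Alrefaei and Andradóttir (2001) of the stochastic ruler method of Yan and Mukai (1992). It uses visit counts and a fixed number of observations, but its ruler must be wide enough for the problem at hand.

In this paper we keep the acceptance rule and the estimator of Alrefaei and Andradóttir, and we let the temperature be any nondecreasing sequence. We determine exactly which schedules give almost sure convergence on all problems with finite means and reversible proposals. The answer includes their theorem. It also shows that the sample size need not grow, because raising the temperature serves the same purpose. This yields a convergent method that uses two observations per iteration, stores none of them, and needs no information about the scale of the noise. Raising the temperature is similar in spirit to widening the stochastic ruler. A trade between batch size and temperature also appears in the sampling method of Wu, Wang, and Wong (2019).

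Section 2 recalls the constant temperature algorithm, and Section 3 states our results. Sections 4 and 5 contain the proofs. Section 6 evaluates our constants on an example, and Section 7 concludes the paper.

## 2 THE CONSTANT TEMPERATURE ALGORITHM

The algorithm moves among the feasible points according to proposals drawn from a matrix $R$. We use the following assumptions and definition.

**Assumption 1** *The set $\mathcal S$ is finite, and $E|h(x,Y_x)|<\infty$ for all $x\in\mathcal S$.*

**Assumption 2** *The matrix $R$ is an irreducible transition matrix on $\mathcal S$ with zero diagonal. There is a probability vector $\mu$ such that $\mu(x)R(x,z)=\mu(z)R(z,x)$ for all $x,z\in\mathcal S$.*

**Definition 1** *A problem consists of a set $\mathcal S$, distributions of $h(x,Y_x)$ for $x\in\mathcal S$, a matrix $R$, and a starting point $X_0$, such that Assumptions 1 and 2 hold. The neighbors of $x$ form the set $N(x)=\{z:R(x,z)>0\}$.*

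If $R$ is symmetric, then $\mu$ is uniform. Below, $T>0$ is the temperature, $\{K_m\}$ is a sequence of positive integers, and $[d]^+=\max\{d,0\}$. We write $V_m(x)$ for the number of $j\in\{0,\dots,m\}$ with $X_j=x$.

**Algorithm 1**

**Step 0:** *Set $m=0$ and $X_0^*=X_0$.*

**Step 1:** *Draw a candidate $Z_m$ from the distribution $R(X_m,\cdot)$.*

**Step 2:** *Take $K_m$ new independent observations at each of $X_m$ and $Z_m$. Let $D$ be the average at $Z_m$ minus the average at $X_m$.*

**Step 3:** *Draw an independent uniform variable $U_m$ on $[0,1]$. Set $X_{m+1}=Z_m$ if $U_m\le\exp(-[D]^+/T)$, and $X_{m+1}=X_m$ otherwise.*

**Step 4:** *Let $X^*_{m+1}$ maximize $V_{m+1}(x)/\mu(x)$, keeping $X_m^*$ if it is still a maximizer. Increase $m$ by one and return to Step 1.*

**Definition 2** *The algorithm converges on a problem if, with probability one, $X_m^*\in\mathcal S^*$ for all sufficiently large $m$.*

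The result that we improve is Theorem 2 of Alrefaei and Andradóttir (1995).

**Theorem 1** *If $K_m\to\infty$, then Algorithm 1 converges on every problem with symmetric $R$.*

## 3 THE PROPOSED ALGORITHM WITH NONDECREASING TEMPERATURES

The reason for raising the temperature is the following. When $T$ is large, a move from $x$ to $z$ is rejected with probability about $E[D]^+/T$, and the reverse move with probability about $E[-D]^+/T$. Each of these depends on the noise, but their difference is $(f(z)-f(x))/T$. The noise therefore cancels to first order, even when $K_m=1$. However, the preference for good points also weakens as $T$ grows, and it must stay large enough to show in the visit counts.

**Assumption 3** *The sequences $\{T_m\}$ and $\{K_m\}$ are deterministic, $0<T_0\le T_1\le\cdots$, and each $K_m$ is a positive integer.*

**Algorithm 2** *Run Algorithm 1 with $T_m$ in place of $T$ in Step 3.*

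Put $\beta_m=1/T_m$ and $B_m=\sum_{j=0}^{m-1}\beta_j$. Our main result is the following.

**Theorem 2** *Under Assumption 3, Algorithm 2 converges on every problem if and only if*

$$\lim_{m\to\infty}\frac1m\sum_{j=0}^{m-1}\frac1{K_jT_j}=0 \tag{2}$$

*and*

$$\sum_{k=1}^\infty\exp\left(-\epsilon\,2^{-k}B_{2^k}^2\right)<\infty\quad\text{for every }\epsilon>0. \tag{3}$$

*If either condition fails, then convergence fails on a problem with three points and symmetric $R$, whose observations are constants or affine functions of exponential random variables.*

Condition (3) has the form of the criterion of Prokhorov (1950) for the strong law of large numbers. Since $B_m\ge m/T_m$, it holds whenever $T_m=o(\sqrt{m/\log\log m})$. At constant temperature, the criterion thus reduces to $m^{-1}\sum_{j<m}1/K_j\to0$, which includes Theorem 1. If $T_m\to\infty$, then (2) holds for all sample sizes. For example, $K_m=1$ and $T_m=\log(m+2)$ give convergence on every problem.

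The next result bounds the error probability. It also shows that, on a given problem, $K_mT_m$ need only exceed a finite threshold.

**Theorem 3** *For each problem and each $T_0>0$ there are constants $\kappa,c>0$ with the following property. Suppose that Assumption 3 holds and $B_m\to\infty$. Suppose also that either (2) holds or $K_mT_m\ge\kappa$ for all large $m$. Then*

$$P\{X_m^*\notin\mathcal S^*\}\le3|\mathcal S|\exp(-cB_m^2/m)\quad\text{for all large }m. \tag{4}$$

*If (3) holds as well, then Algorithm 2 converges on this problem.*

**Corollary 1**

*(a) For each problem and each $T>0$, Algorithm 1 converges with every sufficiently large constant sample size. Its error probability then decays exponentially in the total number of observations.*

*(b) Let $d_m\ge1$ and $d_m/m\to0$. There is a temperature sequence such that, on every problem, Algorithm 2 with $K_m=1$ converges and satisfies $P\{X_m^*\notin\mathcal S^*\}\le e^{-d_m}$ for all large $m$.*

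No method can replace the rate in part (b) by an exponential one. Kagrecha, Nair, and Jagannathan (2022, Theorem 2) consider any method whose error probability $p_n$ after $n$ observations tends to zero on all two-point problems having a finite moment of some order greater than one. They prove that $n^{-1}\log p_n\to0$ whenever the better point has a regularly varying upper tail of index greater than one. They also obtain nearly exponential rates under this moment assumption, using robust estimates of the means. Part (b) shows that visit counts alone achieve every subexponential rate, with only finite means.

The point with the best average does not have this property. Let $P\{h(1,Y_1)>w\}=w^{-2}$ for $w\ge1$, so that $f(1)=2$, and let $h(2,Y_2)=3$. With probability $1/(9n^2)$, the first observation at point 1 exceeds $3n$. On this event the average at point 1 exceeds 3 throughout its first $n$ observations, so the best average selects the wrong point.

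When $T_m\to\infty$, the constants can be found exactly. Let $t(x,y)$ be the expected number of steps that a chain with transition matrix $R$ needs to reach $y$ from $x$, with $t(y,y)=0$. For $x^*\in\mathcal S^*$ and $y\notin\mathcal S^*$, put

$$\Delta_y=f(y)-f(x^*),\qquad v_y=2[t(x^*,y)+t(y,x^*)]-\frac1{\mu(x^*)}-\frac1{\mu(y)}.$$

**Theorem 4** *Consider a problem with $|\mathcal S|\ge3$ and $\mathcal S^*=\{x^*\}$. Then $v_y>0$ for all $y\ne x^*$. Let $I=\min_{y\ne x^*}\Delta_y^2/(2v_y)$, and suppose that Assumption 3 holds and $T_m\to\infty$.*

*(a) If $B_m/\sqrt m\to\infty$, then*

$$\lim_{m\to\infty}\frac m{B_m^2}\log P\{X_m^*\ne x^*\}=-I.$$

*(b) Suppose that $T_m\sim\theta\sqrt{m/\log\log m}$ with $\theta>0$. If $\theta<2\sqrt I$, then Algorithm 2 converges. If $\theta>2\sqrt I$, then with probability one $X_m^*\ne x^*$ infinitely often.*

The constant $I$ involves neither $\{K_m\}$ nor the noise. In the setting of part (a), extra observations within an iteration therefore do not improve the exponent. Part (b) is a counterpart for heating of the critical cooling constant of Hajek (1988).

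## 4 ANALYSIS OF THE VISIT COUNTS

Fix a problem and suppose that Assumption 3 holds. We may assume that $f$ is not constant. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on the problem and $T_0$, and they may change from line to line. We write $\|\cdot\|$ for the $\ell^1$ norm, $\operatorname{osc}w=\max w-\min w$, and $\nu w=\sum_x\nu(x)w(x)$.

We use the Azuma–Hoeffding inequality in its maximal form. If $M_0=0$ and each increment of the martingale $M$ lies, given the past, in an interval of length $C$, then $P\{\max_{i\le n}M_i\ge s\}\le\exp(-2s^2/(nC^2))$ for $s>0$.

Let $D_K(x,z)$ be the average of $K$ observations at $z$ minus an independent average of $K$ observations at $x$. Then $D_K(z,x)$ has the law of $-D_K(x,z)$. The transition matrix $P_j$ of iteration $j$ satisfies

$$P_j(x,z)=R(x,z)a_j(x,z)\quad(z\ne x),\qquad a_j(x,z)=E\exp\left(-\beta_j[D_{K_j}(x,z)]^+\right).$$

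Let $H=\max_{x\ne z}E|D_1(x,z)|$. Jensen's inequality and the bound $1-e^{-s}\le s$ give

$$a_j(x,z)\ge e^{-\beta_0H},\qquad1-a_j(x,z)\le\beta_jH. \tag{5}$$

Let $\pi_j$ be the probability vector proportional to $\mu(x)e^{-\beta_jf(x)}$. With $\xi_{xz}=D_1(x,z)-f(z)+f(x)$, define

$$\rho(s)=\max_{x\ne z}E\left[|\xi_{xz}|\min\{1,|\xi_{xz}|/s\}\right],\qquad\Lambda_m=\sum_{j<m}\beta_j\rho(K_jT_j).$$

The function $\rho$ is bounded and nonincreasing, and $\rho(s)\to0$ as $s\to\infty$ by dominated convergence. The first lemma makes the cancellation of the noise precise.

**Lemma 1** *For all $j$, $\|\pi_jP_j-\pi_j\|\le4\beta_j\rho(K_jT_j)$.*

**Proof.** Drop the index $j$. Fix neighbors $x,z$ with $\delta=f(z)-f(x)\ge0$, and let

$$F(d)=e^{-\beta[d]^+}-e^{-\beta\delta}e^{-\beta[-d]^+}.$$

By Assumption 2,

$$\pi(x)P(x,z)-\pi(z)P(z,x)=\pi(x)R(x,z)\,EF(\delta+\bar\xi),$$

where $\bar\xi$ is the average of $K$ independent copies of $\xi=\xi_{xz}$.

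The function $F$ is Lipschitz, and $F(\delta)=0$. Its derivative is $-\beta e^{-\beta d}$ for $d>0$ and $-\beta e^{-\beta\delta}e^{\beta d}$ for $d<0$. In both cases,

$$|F'(d)+\beta e^{-\beta\delta}|\le\beta\min\{1,\beta|d-\delta|\}.$$

Integration gives $|F(\delta+s)+\beta e^{-\beta\delta}s|\le\Phi(\beta s)$, where $\Phi(s)=\int_0^{|s|}\min\{1,r\}\,dr$. Since $E\bar\xi=0$, it follows that $|EF(\delta+\bar\xi)|\le E\Phi(\beta\bar\xi)$.

Write each copy of $\xi$ as the sum of the centered versions of $\xi1\{|\xi|\le KT\}$ and $\xi1\{|\xi|>KT\}$. Since $\Phi(s+s')\le s^2/2+|s'|$,

$$E\Phi(\beta\bar\xi)\le\frac{\beta^2}{2K}E[\xi^2;|\xi|\le KT]+2\beta E[|\xi|;|\xi|>KT]\le2\beta\rho(KT).$$

Hence, for every ordered pair of distinct points,

$$|\pi(x)P(x,z)-\pi(z)P(z,x)|\le2\beta\rho(KT)[\pi(x)R(x,z)+\pi(z)R(z,x)].$$

Summing over the pairs proves the lemma. ∎

The matrix $R$ may be periodic, so the chain may forget its past slowly at high temperatures. The next lemma controls this. Let $P_{j,i}=P_j\cdots P_{i-1}$, with $P_{j,j}$ the identity. Let $\tau(P)=\frac12\max_{x,x'}\|P(x,\cdot)-P(x',\cdot)\|$ be Dobrushin's coefficient. It is submultiplicative, and $\operatorname{osc}(Pw)\le\tau(P)\operatorname{osc}w$.

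**Lemma 2** *For all $j$, $\sum_{i\ge j}\beta_i\tau(P_{j,i})\le C$.*

**Proof.** Choose neighbors $x_0,z_0$ with $f(z_0)>f(x_0)$. The numbers $E\min\{[D_K(x_0,z_0)]^+,1\}$ are positive, and by the law of large numbers they have a positive limit as $K\to\infty$. Their infimum is therefore positive. Since $1-e^{-\beta_id}\ge\beta_ie^{-\beta_0}\min\{d,1\}$ for $d\ge0$, we obtain $P_i(x_0,x_0)\ge c\beta_i$. By (5), every move to a neighbor has probability at least $c$.

Let $L=|\mathcal S|$. From any state, the chain can be at $x_0$ after exactly $L$ steps as follows. It takes a simple path to $x_0$, stays there once if the number of remaining steps is odd, and then makes round trips to $z_0$. Thus $P_{j,j+L}(x,x_0)\ge c_1\beta_{j+L}$ for all $x$ and some constant $c_1>0$. Consequently $\tau(P_{j,j+L})\le1-c_1\beta_{j+L}$.

Put $s_0=1$ and $s_k=\prod_{l=1}^k(1-c_1\beta_{j+lL})$. For $j+kL\le i<j+(k+1)L$ we have $\beta_i\tau(P_{j,i})\le\beta_{j+kL}s_k$. For $k\ge1$ we have $c_1\beta_{j+kL}s_k\le s_{k-1}-s_k$. The sum in the lemma is therefore at most $L\beta_0+L/c_1$. ∎

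**Lemma 3** *Let $\psi_j$ be functions on $\mathcal S$ with $|\psi_j|\le C\beta_j$. Put $\Psi_m=\sum_{j<m}\psi_j(X_j)$ and $Q_m=\Psi_m-E\Psi_m$. Then:*

*(a) $E\Psi_m=\sum_{j<m}\pi_j\psi_j+O(1+\Lambda_m)$;*

*(b) $P\{|Q_m|\ge s\}\le2\exp(-cs^2/(1+B_m))$ for all $s>0$;*

*(c) if $B_m\to\infty$, then $Q_m/B_m\to0$ almost surely.*

**Proof.** Fix $m$, and let $w_j=\sum_{i=j}^{m-1}P_{j,i}\psi_i$, with $w_m=0$. Lemma 2 gives $\operatorname{osc}w_j\le C$.

(a) Since $w_j=\psi_j+P_jw_{j+1}$,

$$\pi_jw_j-\pi_{j+1}w_{j+1}=\pi_j\psi_j+(\pi_jP_j-\pi_{j+1})w_{j+1}.$$

Differentiation in $\beta$ shows that $\|\pi_j-\pi_{j+1}\|\le(\beta_j-\beta_{j+1})\operatorname{osc}f$. By Lemma 1, the last term in the display is thus $O(\beta_j\rho(K_jT_j)+\beta_j-\beta_{j+1})$. Now sum over $j<m$, and use $E\Psi_m=w_0(X_0)=\pi_0w_0+O(1)$.

(b) Divide $\{0,\dots,m-1\}$ into consecutive blocks, closing a block as soon as the sum of its $\beta_j$ reaches 1. There are at most $1+B_m$ blocks, and the sum over each is at most $1+\beta_0$. Consider the martingale $E[\Psi_m\mid X_0,\dots,X_j]=\Psi_j+w_j(X_j)$. Given the past, its increment over a block lies in an interval of length at most $C$. Apply the Azuma–Hoeffding inequality at the block boundaries.

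(c) Let $m_k$ be the first $m$ with $B_m\ge k$, so that $B_{m_k}\le k+\beta_0$. Part (b) and the Borel–Cantelli lemma give $Q_{m_k}/k\to0$ almost surely. For $m_k\le m<m_{k+1}$, we have $|Q_m-Q_{m_k}|\le C(B_m-B_{m_k})\le C$. ∎

We now compare two visit counts by the standard method of the Poisson equation; see Benveniste, Métivier, and Priouret (1990). For any function $u$ on $\mathcal S$, the process

$$M_m^u=\sum_{j<m}[u(X_{j+1})-P_ju(X_j)]$$

is a martingale with bounded increments, and

$$\sum_{j<m}(u-Ru)(X_j)=M_m^u+\sum_{j<m}(P_j-R)u(X_j)+u(X_0)-u(X_m). \tag{6}$$

Moreover, $|(P_j-R)u|\le\beta_jH\operatorname{osc}u$ by (5).

Fix $x^*\in\mathcal S^*$ and $y\notin\mathcal S^*$, and put

$$g=\frac{1_{\{x^*\}}}{\mu(x^*)}-\frac{1_{\{y\}}}{\mu(y)},\qquad G_m=\sum_{j=0}^mg(X_j)=\frac{V_m(x^*)}{\mu(x^*)}-\frac{V_m(y)}{\mu(y)}.$$

The mean return time to $y$ under $R$ is $1/\mu(y)$, so $t(\cdot,y)-Rt(\cdot,y)=1-1_{\{y\}}/\mu(y)$. Hence $u=t(\cdot,y)-t(\cdot,x^*)$ satisfies $u-Ru=g$.

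Take this $u$ in (6), write $M_m=M_m^u$, and apply Lemma 3 with $\psi_j=(P_j-R)u$. Note that $\pi_j\psi_j=\pi_jg+(\pi_jP_j-\pi_j)u$. Together with Lemma 1, this gives

$$G_m=\sum_{j<m}\pi_jg+M_m+Q_m+r_m,\qquad|r_m|\le C_1(1+\Lambda_m), \tag{7}$$

with a constant $C_1$ that serves for all $y$. Finally,

$$\pi_jg=\frac{1-e^{-\beta_j\Delta_y}}{\sum_x\mu(x)e^{-\beta_j(f(x)-f(x^*))}}.$$

The denominator is at most 1 and equals $1-O(\beta_j)$. With $\gamma=\min_{y\notin\mathcal S^*}\Delta_ye^{-\beta_0\Delta_y}$, we obtain

$$\pi_jg\ge\gamma\beta_j,\qquad\pi_jg=\Delta_y\beta_j+O(\beta_j^2). \tag{8}$$

**Proof of Theorem 3.** Choose $\kappa$ so that $C_1\rho(\kappa)\le\gamma/4$. We first show that

$$\limsup_{m\to\infty}\Lambda_m/B_m\le\rho(\kappa).$$

Since $B_m\to\infty$, this holds if $K_mT_m\ge\kappa$ for all large $m$, and in particular if $T_m\to\infty$. In the remaining case, (2) holds and $T_m\uparrow T_\infty<\infty$. Then $B_m\ge m/T_\infty$, and the number of $j<m$ with $K_jT_j<\kappa$ is at most $\kappa\sum_{j<m}1/(K_jT_j)=o(m)$. The claim follows because $\rho$ is bounded.

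By (7) and (8), for all large $m$,

$$G_m\ge\gamma B_m/2+M_m+Q_m. \tag{9}$$

If $X_m^*=y$, then $G_m\le0$, so $M_m\le-\gamma B_m/4$ or $Q_m\le-\gamma B_m/4$. The first event has probability at most $\exp(-cB_m^2/m)$ by the Azuma–Hoeffding inequality. The second has probability at most $2\exp(-cB_m^2/m)$ by Lemma 3(b), since $1+B_m\le(1+\beta_0)m$. Summing over $y$ proves (4).

Now suppose that (3) holds. For each $\epsilon>0$,

$$P\Big\{\max_{m\le2^{k+1}}|M_m|\ge\epsilon B_{2^k}\Big\}\le2\exp\left(-c\epsilon^22^{-k}B_{2^k}^2\right),$$

and the right side is summable in $k$. Since $B_m$ is increasing, $M_m/B_m\to0$ almost surely. By Lemma 3(c) and (9), almost surely $G_m>0$ for all large $m$. This holds for each $y\notin\mathcal S^*$, so the algorithm converges. ∎

**Proof of Corollary 1.** For (a), apply Theorem 3 with $T_m=T$ and $K_m=K\ge\kappa/T$. Here $B_m^2/m=m/T^2$, and $m$ iterations use $2Km$ observations.

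For (b), take

$$T_m=\min\Big\{\log(m+2),\ \inf_{i>m}(i/d_i)^{1/4}\Big\}.$$

This sequence is positive, nondecreasing, and unbounded, and (2) and (3) hold. Also $B_m^2/m\ge m/T_{m-1}^2\ge\sqrt{md_m}$. Since $\sqrt{md_m}/d_m\to\infty$, the claim follows from Theorem 3. ∎

**Proof of Theorem 4.** Fix $y\ne x^*$, and let $q=R(u^2)-(Ru)^2\ge0$. Since $\mu R=\mu$ and $Ru=u-g$,

$$\mu q=2\mu(ug)-\mu(g^2)=v_y.$$

Suppose that $v_y=0$. Then $q=0$, so $u(z)=Ru(x)$ and $u(x)=Ru(z)$ for all neighbors $x,z$. This gives $g(z)=-g(x)$, so $|g|$ is constant on $\mathcal S$. But $g$ is nonzero at $x^*$ and zero at a third point. Hence $v_y>0$.

Let $\langle M\rangle_m$ be the sum of the conditional variances of the first $m$ increments of $M$. By (5), the term with index $j$ is $q(X_j)+O(\beta_j)$. Since $R$ is irreducible, there is a function $\tilde u$ with $\tilde u-R\tilde u=q-v_y$. Writing $\tilde M=M^{\tilde u}$, we obtain from (6) that

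$$\langle M\rangle_m=v_ym+\tilde M_m+O(1+B_m). \tag{10}$$

In both parts of the theorem, $\beta_m\to0$ and $B_m\to\infty$. Therefore $B_m=o(m)$ and $\Lambda_m=o(B_m)$. By (7) and (8),

$$G_m=(\Delta_y+o(1))B_m+M_m+Q_m, \tag{11}$$

where the $o(1)$ term is bounded by a deterministic sequence tending to zero.

(a) Let $|\lambda|\le1$. Each increment of $\lambda M+\lambda^2\tilde M/2$ is conditionally centered and is $O(|\lambda|)$. The logarithm of the conditional expectation of its exponential is therefore $\lambda^2/2$ times the increment of $\langle M\rangle$, plus $O(|\lambda|^3)$. Successive conditioning gives

$$\log E\exp\left(\lambda M_m+\tfrac{\lambda^2}2\tilde M_m-\tfrac{\lambda^2}2\langle M\rangle_m\right)=O(m|\lambda|^3).$$

By (10),

$$\log Ee^{\lambda M_m}=\tfrac12\lambda^2v_ym+O\left(m|\lambda|^3+\lambda^2(1+B_m)\right).$$

Put $\sigma_m=B_m^2/m$, which tends to infinity, and take $\lambda=sB_m/m$. For every real $s$, we obtain

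$$\sigma_m^{-1}\log E\exp(s\sigma_mM_m/B_m)\to v_ys^2/2.$$

By the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6), this limit implies

$$\sigma_m^{-1}\log P\{M_m\le-aB_m\}\to-a^2/(2v_y)\quad\text{for every }a>0.$$

Since $B_m/\sigma_m\to\infty$, Lemma 3(b) gives $\sigma_m^{-1}\log P\{|Q_m|\ge\epsilon B_m\}\to-\infty$ for every $\epsilon>0$. By (11), both $\sigma_m^{-1}\log P\{G_m<0\}$ and $\sigma_m^{-1}\log P\{G_m\le0\}$ tend to $-\Delta_y^2/(2v_y)$. The event $\{X_m^*\ne x^*\}$ contains $\{G_m<0\}$ for each $y$, and it is contained in the union over $y$ of the events $\{G_m\le0\}$. This proves (a).

(b) By (10) and the strong law for martingales with bounded increments, $\langle M\rangle_m/m\to v_y$ almost surely. Stout (1970) proves that a martingale with bounded increments and $\langle M\rangle_m\to\infty$ satisfies

$$\limsup_{m\to\infty}\frac{M_m}{\sqrt{2\langle M\rangle_m\log\log\langle M\rangle_m}}=1\quad\text{almost surely.}$$

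We apply this to $-M$. Since $B_m\sim(2/\theta)\sqrt{m\log\log m}$, equation (11) and Lemma 3(c) give

$$\liminf_{m\to\infty}\frac{G_m}{\sqrt{m\log\log m}}=\frac{2\Delta_y}\theta-\sqrt{2v_y}\quad\text{almost surely.}$$

The right side is positive for all $y$ if $\theta<2\sqrt I$, and it is negative for some $y$ if $\theta>2\sqrt I$. ∎

## 5 PROOF OF THE CONVERGENCE CRITERION

Condition (3) implies $B_m\to\infty$, so the sufficiency in Theorem 2 follows from Theorem 3. For the necessity, take $\mathcal S=\{1,2,3\}$, $X_0=1$, and $R(x,z)=1/2$ for $x\ne z$. Let the observations at points 2 and 3 equal a constant $\delta>0$, and let those at point 1 have mean zero. Then $\mathcal S^*=\{1\}$, and

$$X_m^*=1\quad\text{implies}\quad3V_m(1)\ge m+1. \tag{12}$$

**Necessity of (2).** Suppose that (2) fails. Then $\beta_m\downarrow\beta_\infty>0$. Moreover, there are an integer $k$ and a number $p>0$ such that

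$$\#\{j<m:K_j\le k\}\ge pm\quad\text{for infinitely many }m. \tag{13}$$

Let $h(1,Y_1)=s(1-Y_1)$, where $Y_1$ is exponential with mean one and $s=T_0/6$, and take $\delta\le s$. Then $D_K(1,2)=\delta+s\zeta_K$, where $\zeta_K$ has density $\varphi(w)\propto(1+w)^{K-1}e^{-Kw}$ on $w>-1$. Put $\chi_\beta(d)=\operatorname{sgn}(d)(1-e^{-\beta|d|})$. We claim that

$$E\chi_\beta(s\zeta_K)<0\quad\text{for all }\beta>0\text{ and }K\ge1. \tag{14}$$

We use a sign change argument of the kind that underlies the mean–median–mode inequality (van Zwet 1979). For $0<w<1$,

$$\log\frac{\varphi(w)}{\varphi(-w)}=(K-1)\log\frac{1+w}{1-w}-2Kw.$$

This function is convex, and it starts at zero with slope $-2$. For $w>1$ we have $\varphi(-w)=0<\varphi(w)$. Thus $\varphi(w)-\varphi(-w)$ changes sign exactly once on $(0,\infty)$, from negative to positive, at some point $w_0$. Since $E\zeta_K=0$ and $\chi_\beta$ is odd,

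$$E\chi_\beta(s\zeta_K)=\int_0^\infty\left(\frac{\chi_\beta(sw)}w-\frac{\chi_\beta(sw_0)}{w_0}\right)w\,[\varphi(w)-\varphi(-w)]\,dw.$$

The integrand is negative almost everywhere, because $\chi_\beta(sw)/w$ is strictly decreasing. This proves (14). By continuity, there is $\eta>0$, independent of $\delta$, such that $E\chi_\beta(s\zeta_K)\le-\eta$ for $\beta\in[\beta_\infty,\beta_0]$ and $K\le k$.

Write $a_j=a_j(1,2)$ and $b_j=a_j(2,1)$. Since $\chi_\beta$ is $\beta$-Lipschitz,

$$b_j-a_j=E\chi_{\beta_j}(\delta+s\zeta_{K_j})\le\beta_0\delta-\eta1\{K_j\le k\}.$$

The numbers $e_j=P\{X_j=1\}-1/3$ satisfy

$$e_{j+1}=\alpha_je_j+(b_j-a_j)/3,\qquad\alpha_j=1-a_j-b_j/2.$$

Here $H\le2s$, so (5) gives $a_j,b_j\in[2/3,1]$, and hence $\alpha_j\in[-1/2,0]$.

Fix $m$, and define $\omega_{m-1}=1$ and $\omega_{j-1}=1+\alpha_j\omega_j$ for $j=m-1,\dots,0$. By induction, every $\omega_j$ lies in $[1/2,1]$. Solving the recursion for $e_j$ gives

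$$EV_m(1)-\frac{m+1}3=\sum_{j=0}^me_j=\omega_{-1}e_0+\frac13\sum_{j<m}\omega_j(b_j-a_j).$$

Choose $\delta\le\min\{s,\eta p/(4\beta_0)\}$. For the values of $m$ in (13), the right side is at most $1-\eta pm/12$. By (12) and Markov's inequality, $P\{X_m^*=1\}\le1-\eta p/4+o(1)$ along these values. Thus the algorithm does not converge, even in probability.

**Necessity of (3).** Suppose that the series in (3) diverges for some $\epsilon>0$. Let $h(1,Y_1)=0$, and choose $\delta$ so that $51\delta\beta_0\le1/8$ and $8(51\delta)^2\le\epsilon$. We assume that the algorithm converges and derive a contradiction.

Every proposal made from $\{2,3\}$ is accepted. We may therefore construct the chain from a simple symmetric random walk $\{W_n\}$, independent of $\{U_j\}$. On its $n$th visit to $\{2,3\}$, the chain moves to 1 exactly when $W_n-W_{n-1}=1$. Let

$$n_m=\#\{j<m:X_j\ne1\},\qquad J_m=\#\{j<m:X_j=X_{j+1}=1\}.$$

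Then $V_m(1)=1+(n_m+W_{n_m})/2+J_m$ and $n_m\le m+1-V_m(1)$. Hence

$$3V_m(1)\le m+3+W_{n_m}+2J_m. \tag{15}$$

We have $J_m\le J_m'=\sum_{j<m}1\{U_j>e^{-\beta_j\delta}\}$. These indicators are independent, with means at most $\delta\beta_j$. Thus $\exp(J_m'-2\delta B_m)$ is a nonnegative supermartingale, and so $\sup_m(J_m-2\delta B_m)<\infty$ almost surely.

Each visit to 1 is followed by a stay at 1 or by a visit to $\{2,3\}$, so $m-n_m\le J_m+n_m+1$. It follows that almost surely $n_m\ge m/4$ for all large $m$. Since $\beta_j$ is nonincreasing, this gives $B_m\le4B_{n_m}$.

The sequence $n_m$ passes through every positive integer. Convergence, (12), and (15) therefore imply

$$\inf_n(W_n+16\delta B_n)>-\infty\quad\text{almost surely.}$$

As $W_n$ is unbounded below, we must have $B_n\to\infty$. By the symmetry of the walk, almost surely $|W_n|\le17\delta B_n$ for all large $n$. Since $B_{2n}\le2B_n$, almost surely $W_{2^{k+1}}-W_{2^k}\le51\delta B_{2^k}$ for all large $k$. These increments are independent, so the second Borel–Cantelli lemma gives

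$$\sum_kP\{W_{2^k}>51\delta B_{2^k}\}<\infty. \tag{16}$$

For even $n$ and integers $0\le i\le n/8$, one has $P\{W_n\ge2i\}\ge\frac1{15}e^{-16i^2/n}$ (Matoušek and Vondrák 2008, Proposition 7.3.2). Taking $i=\lfloor w/2\rfloor+1$, we get

$$P\{W_n>w\}\ge\tfrac1{45}e^{-8w^2/n}\quad\text{for even }n\ge32\text{ and }0\le w\le n/8.$$

By the choice of $\delta$, the $k$th term in (16) is at least $\frac1{45}\exp(-\epsilon2^{-k}B_{2^k}^2)$ for $k\ge5$. This contradicts the divergence of the series in (3), and completes the proof of Theorem 2. ∎

## 6 APPLICATION OF THE PROPOSED ALGORITHM

We evaluate Theorem 4 on the test problem of Alrefaei and Andradóttir (1995). Ten points lie on a circle, and $f(1),\dots,f(10)$ equal $0.3$, $0.7$, $0.9$, $0.5$, $1.0$, $1.4$, $0.7$, $0.8$, $0$, and $0.6$, so that $x^*=9$. Candidates are uniform on either the two nearest or the four nearest points. Their noise is uniform, but the values below hold for any noise with mean zero.

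The eigenvalues of $R$ are $\lambda_k=\cos(\pi k/5)$ with two neighbors, and $\lambda_k=[\cos(\pi k/5)+\cos(2\pi k/5)]/2$ with four. Solving $u-Ru=g$ in the Fourier basis shows that a point $y$ at circular distance $d$ from $x^*$ has

$$v_y=4\sum_{k=1}^9\frac{1-\cos(\pi kd/5)}{1-\lambda_k}-20.$$

Table 1: The gaps and variances that determine the error exponent

| Distance $d$ | Smallest $\Delta_y$ | $v_y$, two neighbors | $v_y$, four neighbors |
|---|---|---|---|
| 1 | 0.6 | 16 | 156/11 |
| 2 | 0.3 | 44 | 196/11 |
| 3 | 0.7 | 64 | 316/11 |
| 4 | 0.9 | 76 | 356/11 |
| 5 | 0.5 | 80 | 380/11 |

Table 1 shows that $y=1$, at distance 2, determines $I$ in both cases. With two neighbors, $I\approx1.02\times10^{-3}$, and the critical constant is $2\sqrt I\approx0.064$. With four neighbors, $I\approx2.53\times10^{-3}$ and $2\sqrt I\approx0.101$. The larger neighborhoods thus multiply the exponent by about 2.5.

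At constant temperature, Alrefaei and Andradóttir (1995) observed that larger neighborhoods helped, and that the sample sizes had little effect on the number of iterations needed. Theorem 4 proves asymptotic statements of both kinds for this example when the temperature rises slowly.

## 7 CONCLUSION

We have characterized the nondecreasing temperatures and the sample sizes for which the most visited state converges almost surely on every finite problem with independent observations, finite means, and reversible proposals. The sample size enters the criterion only through the product $K_mT_m$, so slow heating can replace growing samples entirely. Heating has a cost: the chain does not concentrate on the best points, and faster heating gives a slower decay of the error probability.

The threshold $\kappa$ in Theorem 3 depends on the problem and is not known to the user in advance. We have not treated decreasing temperatures, infinite feasible sets, or the dependent observations of steady-state simulation. The boundary case $\theta=2\sqrt I$ of Theorem 4 also remains open.
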